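# Softmax Policy Gradient in Random Potential Games: An Exact, Exponentially Slow Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast softmax policy gradient learns in large random potential games. Two players, with $m_1$ and $m_2$ actions and Gaussian payoffs, start from uniform strategies and use exact gradients. Let $\kappa\le1$ be the ratio of their effective learning speeds. For $\kappa<1$, we prove that the payoff after $t$ steps is a fraction
$$\sqrt{1-\kappa^2\,t^{-2/m_2}}+o(1)$$
of the best-response payoff, uniformly from polynomial to exponential times. After a polynomial transient, reaching a Nash gap of small relative size $\varepsilon$ therefore takes $(\kappa^2/(2\varepsilon-\varepsilon^2)+o(1))^{m_2/2}$ steps. We also obtain the learning curve for every positive correlation between the players' payoffs. In potential games with $\kappa=1$, the players earn a vanishing fraction of the best-response payoff for a nearly exponential time. Best-response dynamics settle on these potential games in a bounded number of steps.

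## 1 Introduction

Potential games (Monderer and Shapley, 1996) are a favourable setting for independent learners, since all players climb the same function. A basic rule for such learners is the *softmax policy gradient dynamic* (SPGD): each player keeps one logit per action and follows the gradient of their own expected payoff. Zhang et al. (2022) proved that SPGD converges to a *Nash equilibrium* (NE) when its stationary points are isolated. Their rate is polynomial apart from a factor $1/c^2$, where $c$ is the least probability that the trajectory ever puts on best responses. The bound does not say how small $c$ usually is.

Ashkenazi-Golan, Mergoni Cecchelli and Plumb (2025) studied typical behaviour through random potential games. They proved that, with two players, the simultaneous best-response dynamic (SBRD) settles in a bounded number of steps on a two-cycle formed from the actions of two NE. In three-player simulations they found that SPGD obtains payoffs similar to those of SBRD, but is slower by orders of magnitude. Their comparison leads to our question:

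> *In a typical potential game, how long does gradient learning take to earn what a best response earns?*

We answer it for two players. The time is exponential in the number of actions, and the whole learning curve has a closed form, except at one critical ratio of learning speeds, where we prove a nearly exponential lower bound.

The reason is as follows. The faster player commits to one action. By then the slower player has ranked their own actions by performance against the uniform strategy, which is no longer relevant. Overwriting that ranking lowers almost all of their $m_2$ logits by a constant. The logits sum to zero, so the logit of the action in use rises to order $m_2$, and the gradient becomes exponentially small.

**Paper outline and summary of results.** Section 2 gives the model and Section 3 states three results.

*First*, we find the learning curve in random potential games when the players' speeds differ (Theorem 3.1), and with it the exponential rate of the convergence time (Corollary 3.2). This covers rectangular games with a common step size, and square games with step sizes in any fixed ratio other than one.

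*Second*, the same theorem covers every payoff correlation $\lambda\in(0,1)$. There the relative Nash gap stays above $1-\lambda$ over every exponential horizon, apart from polynomially many steps.

*Third*, we treat potential games with equal speeds (Theorem 3.3). The players reach a profile whose relative Nash gap is $1-o(1)$, and the gap stays there until time $\exp(m/\log^7m)$, where $m$ is the order of the number of actions.

Section 4 discusses what remains open. All proofs are in Appendix A.

**Related work.** Two lines of research are closest to ours.

**Learning dynamics in potential games.** Projected gradient play (Leonardos et al., 2022) and SPGD with a log-barrier (Zhang et al., 2022) have polynomial guarantees. For a single agent, Mei et al. (2020) showed that softmax policies can be slow to leave a bad corner of the simplex; see also Mei and Osband (2026). Li et al. (2023) built a Markov decision process on which softmax policy gradient takes exponential time from the uniform policy. In potential games, exponential lower bounds are known for fictitious play (Panageas et al., 2023) and, at inverse-polynomial accuracy, for follow the regularised leader (Anagnostides et al., 2026). These lower bounds use specially built instances or unfavourable starting points. Ours holds for almost all games in the ensemble, from the uniform start and at constant relative accuracy. For $\kappa<1$ it comes with a matching upper bound.

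**Learning dynamics in games with random payoffs.** Best-response dynamics in random games have been analysed by Durand and Gaujal (2016), Heinrich et al. (2023) and Mimun et al. (2024), among others. Smooth learning rules in large Gaussian games have been studied by Galla and Farmer (2013) and Chan et al. (2025), using methods from statistical physics and simulation. Panageas and Piliouras (2016) analysed the average performance of replicator dynamics over random starting points in fixed games.

Our proof borrows three ideas. The conservation of the sum of the logits is standard, and is used for instance by Li et al. (2023). Our analysis of the first phase is a rigorous, short-time version of the cavity method (Mézard et al., 1987). Our argument against near-ties follows the isolation lemma (Mulmuley et al., 1987).

## 2 The setup

Players $1$ and $2$ have disjoint action sets $A_1,A_2$ of sizes $m_1,m_2$, and payoff matrices $U_1,U_2\in\mathbb R^{A_1\times A_2}$. We write $A=A_1\cup A_2$, and $-i$ for the opponent of $i$. Given mixed strategies $x_1,x_2$, let $x_a$ be the probability of action $a$, and let $Q_a$ be its expected payoff against the opponent's strategy. The payoffs and the *Nash gap* are
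$$V_i=x_1^\top U_ix_2,\qquad \mathrm{Gap}=\max_{i}\max_{a\in A_i}(Q_a-V_i).$$

### 2.1 Random Potential Games

**Definition 2.1.** In a *random game with correlation* $\lambda\in(0,1]$, the pairs $(U_1(a,b),U_2(a,b))$ are independent, and each consists of two jointly Gaussian standard variables with correlation $\lambda$. If $\lambda=1$, then $U_1=U_2$ and we speak of a *random potential game*.

This is the Gaussian model of Ashkenazi-Golan et al. (2025), with unequal numbers of actions allowed.

### 2.2 The softmax policy gradient algorithm

Each action $a\in A_i$ has a logit $\theta_a$, a weight $w_a=e^{\theta_a}$ and a probability $x_a=w_a/Z_i$, where $Z_i=\sum_{a\in A_i}w_a$. Superscripts denote time, and $\Delta f^t=f^{t+1}-f^t$. With step sizes $\eta_1,\eta_2$, SPGD is
$$\theta^0_a=0,\qquad \Delta\theta_a=\eta_i\frac{\partial V_i}{\partial\theta_a}=\eta_i\,x_a(Q_a-V_i).\tag{1}$$

Throughout, $m\to\infty$ and $L=\sqrt{2\log m}$. A best response to a given action earns about $L$. We assume that $m_1/m$, $m_2/m$ and $\eta_1/\eta_2$ have positive finite limits, and that
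$$1/m\le\eta_i\le 1/(3L).$$
With high probability all payoffs lie in $[-B,B]$, where $B=3L/2$. So the upper bound corresponds to a step size of at most $1$ when payoffs are rescaled to $[0,1]$.

Define the relative speeds
$$\kappa_1=1,\qquad \kappa_2=\frac{\eta_2}{\eta_1}\sqrt{\frac{m_1}{m_2}},\qquad \kappa=\lim\kappa_2 .$$
We name the players so that $\kappa\le1$.

The letters $c,C$ denote positive constants that may depend on fixed parameters. Every $o(1)$ is bounded by a deterministic null sequence, uniformly over the actions and times considered. "With high probability" means with probability tending to one.

## 3 Results

### 3.1 The Learning Curve

Put
$$\varphi(t)=\sqrt{1-\kappa^2\,t^{-2/m_2}}.$$

**Theorem 3.1.** *Let $\kappa<1$, $\lambda\in(0,1]$ and $K>0$. With high probability, the following hold over the whole range $m^4\le t\le e^{Km}$.*

1. *$V_2^t=(\varphi(t)+o(1))L$ and $V_1^t=(\lambda\varphi(t)+o(1))L$.*
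2. *Player 1 puts probability $1-O(m^{-2})$ on one action, which does not depend on $t$.*
3. *$\mathrm{Gap}^t=(1-\lambda\varphi(t)+o(1))L$. If $\lambda=1$ this holds at every such $t$. If $\lambda<1$ it holds at all but $m^{15}$ of them.*

Some initial period has to be excluded. The uniform profile has a tiny Nash gap, because every action earns almost nothing against it, but the dynamic moves away from it.

**Corollary 3.2.** *Let $\lambda=1$, $\kappa<1$ and $0<\varepsilon<1-\sqrt{1-\kappa^2}$. Let $t_\varepsilon$ be the first $t\ge m^4$ with $\mathrm{Gap}^t\le\varepsilon L$. Then, in probability,*
$$t_\varepsilon^{1/m_2}\longrightarrow\frac{\kappa}{\sqrt{2\varepsilon-\varepsilon^2}}>1 .$$

**Theorem 3.3.** *Let $\lambda=1$ and $\kappa=1$. With high probability, $V_i^t=o(L)$ and $\mathrm{Gap}^t=(1+o(1))L$ for all $m^4\le t\le\exp(m/\log^7m)$.*

### 3.2 Main Steps of the Proof

We work with the reciprocal weights $r_a=1/w_a$. They accumulate payoff differences on a clock that runs at speed $\eta_i/Z_i$.

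**Lemma 3.4.** *Suppose that all payoffs lie in $[-B,B]$, and let $a\in A_i$.*

(a) *$\sum_{b\in A_i}\theta_b=0$, $Z_i\ge m_i$ and $|\Delta\theta_a|\le x_a(1-x_a)$.*

(b) *We have*
$$\Delta r_a=\frac{\eta_i}{Z_i}(V_i-Q_a)+\zeta_a,\qquad 0\le\zeta_a\le r_a(\Delta\theta_a)^2.\tag{2}$$
*In particular, $\Delta r_a$ is between half and twice the first term.*

(c) *With the opponent held fixed, the update of player $i$ raises $V_i$ by at least $\|\Delta\theta_{A_i}\|_2^2/(2\eta_i)$. If $\lambda=1$, the joint update raises the common payoff by at least the sum of these two quantities.*

The first phase is a race between actions. Let the *score* $g_a$ of $a\in A_i$ be $\sqrt{m_{-i}}$ times its payoff against the uniform strategy, up to a shift common to $A_i$. Appendix A.2 chooses the shifts so that the scores are independent standard Gaussians.

**Lemma 3.5.** *Let $t_0$ be the first time at which some $r_a\le L^{-4}$. With high probability, $t_0$ is finite, $r_a^{t_0}=1-\kappa_ig_a/L+o(1)$ for both $i$ and all $a\in A_i$, and exactly one action $a^*$ has $r^{t_0}_{a^*}\le2L^{-3}$.*

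Hence $g_{a^*}=(1+o(1))L$, and $a^*\in A_1$ if $\kappa<1$. If $\kappa=1$, we exchange the players' names when necessary so that $a^*\in A_1$. We abbreviate the subscript $a^*$ to $*$. Let $\bar x$ be player 1's strategy conditioned on not playing $a^*$, and put $\bar Z=Z_1-w_*$ and $\bar V=\bar x^\top U_1x_2$.

The winner then takes over before any other weight has moved appreciably.

**Lemma 3.6.** *With high probability there is a time $t_1\le m^{5/2}$ at which:*

(a) *$r_a=1-\kappa_ig_a/L+o(1)$ for all $a\in A_i$, $\|r-\mathbf 1\|_2\le C\sqrt m/L$, and $r_a\ge L^{-3}$ for all $a\ne a^*$;*

(b) *$m\le w_*\le m^4$ and $Q_*\ge V_1\ge m^{-0.48}$;*

(c) *$\|U_2^\top\bar x\|_\infty\le CL/\sqrt m$.*

For $t\ge t_1$, define the *clock* and the *level* of player $i$ by
$$\tau_i^t=\sum_{t_1\le s<t}\frac{\eta_i}{Z_i^s},\qquad \ell_i^t=1+\sum_{t_1\le s<t}V_i^s\,\Delta\tau_i^s.\tag{3}$$

**Definition 3.7.** Fix a constant $M$. Player 1 is *locked* up to time $t$ if $w_*$ is nondecreasing on $[t_1,t]$ and, at every time $s\in[t_1,t]$:

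- (L1) every $a\in A_1\setminus\{a^*\}$ has $r_a\ge L^{-3}/2$, and has $r_a\ge1/4$ if $g_a\le L/2$;
- (L2) $\tau_1,\tau_2\le M/L$, and $\tau_1\le m^{-0.49}$ if $s\le m^4$.

While player 1 is locked, player 2 faces the payoffs $y_b=U_2(a^*,b)$. Define the planar vectors $X_b=(g_b,y_b)/L$ and $\omega=(\kappa,L\tau_2)$. We shall show that
$$r_b=\ell_2-\omega\cdot X_b+o(1)\qquad(b\in A_2).\tag{4}$$
The convex hull of the points $X_b$ is close to the unit disc. So player 2 uses the actions near the boundary point $\omega/|\omega|$, and the level is $|\omega|$. The conservation law in Lemma 3.4(a) then converts the level into time.

**Lemma 3.8.** *Let $F^t=\{b\in A_2:r_b^t\le1/L\}$. With high probability, whenever player 1 is locked up to time $t$:*

(a) *$\ell_2^t=\max(1,|\omega^t|)+o(1)=t^{1/m_2}+o(1)$;*

(b) *if $b\in F^t$, then $|\omega^t|\ge1-o(1)$ and $X_b=(\kappa t^{-1/m_2},\varphi(t))+o(1)$;*

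(c) *if $t\ge m^4$, then $V_2^t=(\varphi(t)+o(1))L$ and $V_1^t=(\lambda\varphi(t)+o(1))L$.*

It remains to keep player 1 locked. When $\kappa<1$, player 2 keeps changing action, so no alternative to $a^*$ stays profitable for long enough to catch up.

**Lemma 3.9.** *For large enough $M$, with high probability, player 1 is locked up to time $e^{Km}$ in the setting of Theorem 3.1, and up to time $\exp(m/\log^7m)$ in the setting of Theorem 3.3.*

## 4 Discussion and Limitations

For two players with different speeds, Theorem 3.1 makes precise both observations of Ashkenazi-Golan et al. (2025). In a potential game SPGD does approach the payoff $L$ of a best response, so the payoffs are comparable. But it approaches that payoff at rate $t^{-2/m_2}$: halving a small gap multiplies the running time by about $2^{m_2/2}$. In particular, the constant $c$ in the bound of Zhang et al. (2022) is at most exponentially small for a typical game of this kind.

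**Assumptions and Limitations.** At $\kappa=1$ we prove only the initial plateau. We conjecture that the curve $\sqrt{1-t^{-2/m}}$ holds for square games with equal step sizes. A proof would have to follow a further competition between the players over who becomes locked. We prove nothing for three or more players, the case simulated by Ashkenazi-Golan et al. We assume Gaussian payoffs, exact gradients and the uniform start. Our error terms vanish slowly, so the results are not numerical predictions for games with fifty actions.

**Summary.** Exponentially slow convergence of softmax policy gradient needs no adversarial construction. It is the typical behaviour in large two-player Gaussian potential games with unequal speeds, and it follows an explicit law.

## A Theoretical Appendix

We write $\|\cdot\|$ for the operator norm, and $O_2(u)$ for a vector of Euclidean norm $O(u)$.

### A.1 Proof of Lemma 3.4

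The increments in (1) sum to zero over $A_i$, and then the AM–GM inequality gives $Z_i\ge m_i$. Also $|Q_a-V_i|\le2B(1-x_a)$ and $2B\eta_i\le1$. This proves (a).

Part (b) follows from $r_ax_a=1/Z_i$, from $|\Delta\theta_a|\le1/4$, and from $0\le e^{-u}-1+u\le u^2$ for $|u|\le1$.

The second derivative of $V_j$ in a direction $d\in\mathbb R^A$ is $\mathbb E[(U_j(a,b)-V_j)(D-\mathbb ED)^2]$, where $(a,b)\sim x_1\otimes x_2$ and $D=d_a+d_b$. Its absolute value is at most $2B\|d\|_2^2$. Taylor's formula and $B\le1/(2\eta_i)$ give (c). ∎

### A.2 Observations regarding the payoffs

Let $\Pi$ subtract from a vector the mean of its coordinates. For the pair $(U_1,U_2)$, the doubly centred matrices, the centred row sums and the centred column sums are independent. So we can construct a pair $(G_1,G_2)$ with the law of $(U_1,U_2)$, and an *independent* standard Gaussian vector $g\in\mathbb R^A$, such that
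$$\Pi U_j\Pi=\Pi G_j\Pi,\qquad \Pi U_1\mathbf 1=\sqrt{m_2}\,\Pi g_{A_1},\qquad \Pi U_2^\top\mathbf 1=\sqrt{m_1}\,\Pi g_{A_2}.\tag{5}$$

**Lemma A.1.** *Let $\delta,\delta'$ be deterministic null sequences and fix $\varepsilon>0$. The following hold with high probability.*

- (P1) *The matrices $U_j,G_j$ have entries in $[-B,B]$, norm $O(\sqrt m)$, and row and column means $O(L/\sqrt m)$. In every row, the averages of $U_j^2$, $U_1U_2$ and $U_j^4$ are $1+o(1)$, $\lambda+o(1)$ and $O(1)$. Entries in the same row of $U_2$ differ by at least $m^{-4}$. Every column of $U_1$ has an entry of at least $(1-o(1))L$.*
- (P2) *$\|g\|_2\le C\sqrt m$, and both $\|g\|_\infty$ and $\max_{A_i}g$ are $(1+o(1))L$. At most $m^{0.8}$ scores exceed $L/2$, and at most $m^{0.02}$ exceed $0.99L$.*

*Moreover, for every choice of $a^*\in A_1$ with $g_{a^*}\ge(1-\delta)L$:*

- (P3) *All $|X_b|\le1+o(1)$, and every unit vector is within $o(1)$ of some $X_b$. At most $m^{0.8}$ of the points have $|X_b|>1/2$, and $\sum_b|X_b|^2=O(m/L^2)$.*
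- (P4) *The set $\mathcal F=\{b:|X_b|\ge1-\delta'\}$ has size at most $m^{o(1)}$, and $U_1(a^*,b)=\lambda y_b+o(L)$ on it. For $a\in A_1\setminus\{a^*\}$, the entries $U_1(a,b)$ with $b\in\mathcal F$ are at most $(1+o(1))L$, and at most $2/\varepsilon^2$ of them exceed $\varepsilon L$. If $g_a\ge(1-\varepsilon)L$, none of them exceeds $2\sqrt\varepsilon L$.*

*Proof.* A standard Gaussian vector of fixed dimension has norm above $\alpha L$ with probability $m^{-\alpha^2+o(1)}$. Properties (P1) and (P2) follow from standard Gaussian tail, moment and operator-norm bounds, with union bounds.

By (5) and (P1), $U_j=G_j+O(L/\sqrt m)$ entrywise. So it suffices to prove (P3) and (P4) for $G_j$, with $\delta'$ slightly enlarged. There are at most $m^{o(1)}$ choices of $a^*$, and they are determined by $g_{A_1}$. Polynomially small failure probabilities are therefore enough.

Markov's inequality gives the upper bound on $|X_b|$ and the two cardinality bounds. The bound on $\sum_b|X_b|^2$ follows from (P1) and (P2). A fixed neighbourhood of a unit vector contains a given $X_b$ with probability at least $m^{-1+c}$, so it is empty with probability at most $\exp(-cm^c)$.

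Write $G_1=\lambda G_2+\sqrt{1-\lambda^2}\,G'$ with $G'$ independent of $G_2$. All the vectors $(g_b,G_2(a^*,b),G'(a^*,b))$ have norm at most $(1+o(1))L$. Hence $G'(a^*,b)=o(L)$ on $\mathcal F$.

The other rows of $G_1$ are independent of $g$ and $\mathcal F$, and have at most $m^{1+o(1)}$ entries in the columns $\mathcal F$. This bounds their maximum. Some row has $j$ entries above $\varepsilon L$ with probability at most $m^{1-j\varepsilon^2+o(1)}$. The last claim fails with probability at most $m^{2\varepsilon-4\varepsilon+o(1)}$, given that at most $m^{2\varepsilon}$ rows have $g_a\ge(1-\varepsilon)L$, which holds with high probability. ∎

The same holds with the players exchanged. We work on these events from now on. We choose $\delta$ so that the winner in Lemma 3.5 is covered. We then choose $\delta'$ so that Lemma 3.8(b), whose proof does not use (P4), gives $F^t\subseteq\mathcal F$.

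### A.3 Observations regarding the first phase

Define an $A\times A$ matrix $H$ by $H_{ab}=G_1(a,b)/\sqrt{m_2}$ and $H_{ba}=G_2(a,b)/\sqrt{m_1}$ for $a\in A_1$, $b\in A_2$, with all other entries zero. Then $\|H\|\le C$ and its entries are $O(L/\sqrt m)$. For $a\in A_i$ put
$$p_a=m_ix_a,\quad z_i=\frac{Z_i}{m_i},\quad q=g+H(p-\mathbf 1),\quad v_i=\sum_{a\in A_i}x_aq_a,\quad h=\frac{\eta_1}{m_1\sqrt{m_2}}.$$
By (5), $Q_a-V_i=(q_a-v_i)/\sqrt{m_{-i}}$. Hence $p_a=1/(z_ir_a)\le w_a$ and
$$\Delta\theta_a=h\kappa_i\,p_a(q_a-v_i),\qquad \Delta r_a=-\frac{h\kappa_i}{z_i}(q_a-v_i)+\zeta_a.\tag{6}$$
Let $T=\lceil1.001/(hL)\rceil$. For large $m$ we have $h\le m^{-3/2}$ and $T\le m^{5/2}$.

Split $A$ into the *strong* actions $S=\{a:g_a\ge0.99L\}$ and the *regular* actions $R=A\setminus S$. Write $S_i$ and $R_i$ for those of player $i$, and $\langle\cdot\rangle_i$ for the average over $R_i$. We compare SPGD with a reference dynamic that has no strong actions.

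Fix a smooth $f:\mathbb R\to[1/4,1000]$, with bounded first and second derivatives, such that $f(u)=1/u$ on $[0.002,3]$. For $\rho,Y\in\mathbb R^R$ and $a\in R_i$, define
$$\hat z_i(\rho)=\langle f(\rho)\rangle_i,\qquad \pi_a(\rho)=\frac{f(\rho_a)}{\hat z_i(\rho)},\qquad \hat q(\rho)=g_R+H_{RR}(\pi(\rho)-\mathbf 1),$$
$$(\Lambda(\rho)Y)_a=\frac{\kappa_i}{\hat z_i(\rho)}\big(Y_a-\langle\pi(\rho)Y\rangle_i\big),\qquad \Phi(\rho)=-\Lambda(\rho)\hat q(\rho),$$
where products of vectors are coordinatewise. The *reference dynamic* is $\rho^0=\mathbf 1$, $\Delta\rho^t=h\Phi(\rho^t)$. Put $\hat z_i^t=\hat z_i(\rho^t)$ and $\hat v_i^t=\langle\pi(\rho^t)\hat q(\rho^t)\rangle_i$.

For $Y\in\{\pi,\hat q,\Phi\}$ we have, everywhere,
$$\|Y\|_2\le C\sqrt m,\qquad\|DY[d]\|_2\le C\|d\|_2,\qquad\|D^2Y[d,d]\|_2\le C\|d\|_\infty\|d\|_2.\tag{7}$$
To see this, call a vector function *tame* if it satisfies (7), and call a scalar function $\alpha$ tame if $\alpha\mathbf 1$ is. The functions $f(\rho)$, $g_R$ and $\mathbf 1$ are tame. By the product rule and $\|d\|_2\le C\sqrt m\|d\|_\infty$, tameness is preserved by sums, bounded linear maps, averages $\langle YY'\rangle_i$, multiplication by tame scalars, and reciprocals of tame scalars bounded below. Likewise $\hat v_i^t=O(1)$, $\|\Lambda\|\le C$ and $\|\Lambda(\rho+d)-\Lambda(\rho)\|\le C\|d\|_2/\sqrt m$.

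For $s<t$ and $b\in S$, define the response of the reference dynamic to $b$ by
$$W_b(t,s)=-P(t,s)\Lambda(\rho^s)H_{Rb},\qquad P(t,s)=(I+hD\Phi(\rho^{t-1}))\cdots(I+hD\Phi(\rho^{s+1})).$$

**Lemma A.2.** *With high probability, for all $0\le s<t\le T$:*

(a) *$\|\rho^t-\mathbf 1\|_2\le C\sqrt m/L$, $\hat z_i^t=1+O(1/L)$, and $\xi_a^t:=H_{aR}(\pi(\rho^t)-\mathbf 1)=O(1)$ for all $a\in A$;*

(b) *$\rho_a^t=1-h\kappa_itg_a+O(1/L)\in[0.008,2.1]$ for $a\in R_i$;*

(c) *for $b\in S_i$ and $a\in A$, we have $\|W_b(t,s)\|_2\le C$, $\|W_b(t,s)\|_\infty\le CL/\sqrt m$ and*
$$H_{aR}\,D\pi(\rho^t)W_b(t,s)=\mathbf 1_{\{a=b\}}k_i(t,s)+O(L/\sqrt m),$$
*where $k_i(t,s)\in[c,C]$ depends only on $S$, $g_R$ and $H_{RR}$.*

*Proof.* The first two claims of (a) follow from (7), as does $\|\pi(\rho^t)-\mathbf 1\|_2\le C\sqrt m/L$.

Condition on $g$. For $a\in S$, the row $H_{aR}$ is independent of $\rho$. So $\xi_a^t$ is conditionally Gaussian with variance $O(L^{-2})$, and it is $O(1)$ with probability $1-m^{-10}$.

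For $a\in R$, let $\tilde\rho$ be the reference dynamic with row and column $a$ of $H$ set to zero. The same argument gives $H_{aR}(\pi(\tilde\rho^t)-\mathbf 1)=O(1)$. Since also $\|H_{Ra}\|_2\le C$ and $\pi_a\le C$, the two vector fields differ by $O_2(1)$ at $\tilde\rho^t$. Grönwall's inequality gives $\|\rho^t-\tilde\rho^t\|_2\le C/L$, and so $\xi_a^t=O(1)$. A union bound proves (a). Summing the increments $-h\kappa_i(g_a+\xi_a^t-\hat v_i^t)/\hat z_i^t$ proves (b).

For (c), note that $\|P-I\|\le C/L$, which bounds $\|W_b\|_2$. Each coordinate of $W_b$, and the displayed quantity when $a\ne b$, is a linear form in $H_{Rb}$. Its coefficient vector has bounded norm and is independent of $H_{Rb}$. So it is $O(L/\sqrt m)$ with probability $1-m^{-10}$.

For $a=b$ we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $Y$,
$$\mathbb P\big(|Y^\top\Xi Y-\operatorname{tr}\Xi|>u\big)\le2\exp\big(-c\min(u^2/\|\Xi\|_F^2,\;u/\|\Xi\|)\big).$$
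Given $g$ and $H_{RR}$, our quantity is such a form, in dimension $O(m)$ and with $\|\Xi\|=O(1/m)$. So it is within $O(L/\sqrt m)$ of its mean $k_i(t,s)$ with probability $1-m^{-10}$.

This mean is $\lambda/\sqrt{m_1m_2}$ times the trace over $R_{-i}$ of $-D\pi(\rho^t)P(t,s)\Lambda(\rho^s)$. Up to terms of bounded rank and norm, $-D\pi$ and $\Lambda$ are diagonal, with entries $1/(\rho_a^2\hat z_j)$ and $\kappa_j/\hat z_j$ on $R_j$. These entries lie in $[c,C]$. Since $\|P-I\|=o(1)$, we get $k_i\in[c,C]$. A union bound finishes the proof. ∎

The next lemma says that, to leading order, a strong action affects only its own payoff, and affects it positively. Put
$$N=m^{0.03},\qquad\sigma_i=1+\sum_{a\in S_i}(1+p_a),\qquad\sigma=\sigma_1+\sigma_2 .$$

**Lemma A.3.** *On the events above, let $t\le T$ satisfy $h\sum_{s<t}\sigma^s\le2N$, and $\min(\sigma_1^s,\sigma_2^s)\le N$ for all $s\le t$. Then $\|r_R^t-\rho^t\|_2\le CN$ and $\|r_R^t-\rho^t\|_\infty\le m^{-0.4}$. For $a\in A_i$,*
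$$H_{aR}(\pi(r_R^t)-\mathbf 1)=\xi_a^t+\mathbf 1_{\{a\in S\}}\,h\sum_{s<t}k_i(t,s)(p_a^s-1)+O(m^{-0.4}),\tag{8}$$
$$q_a^t=g_a+H_{aR}(\pi(r_R^t)-\mathbf 1)+O(L\sigma_{-i}^t/\sqrt m).\tag{9}$$
*If also $\sigma^t\le N$, then $v_i^t=\hat v_i^t+O(m^{-0.4})$ and $z_i^t=\hat z_i^t+O(m^{-0.4})$.*

*Proof.* Let $u^t=h\sum_{s<t}\sum_{b\in S}W_b(t,s)(p_b^s-1)$. Then $\|u^t\|_2\le CN$, $\|u^t\|_\infty\le CLN/\sqrt m$, and
$$\Delta u=hD\Phi(\rho)u-h\Lambda(\rho)H_{RS}(p_S-\mathbf 1).$$
We show by induction that $e=r_R-\rho-u$ satisfies $\|e\|_2\le m^{-0.41}$. Assume this at the current time. Then the coordinates of $r_R$ lie in $[0.002,3]$. So $p=\alpha_i\pi(r_R)$ on $R_i$, where
$$\alpha_i=\frac{\hat z_i(r_R)}{z_i}=\frac{m_i-\sum_{a\in S_i}p_a}{m_i-|S_i|}=1+O(\sigma_i/m).$$
This gives (9), and hence $|q_a|\le CN+CL\sigma_{-i}/\sqrt m$ for $a\in A_i$.

Put $\tilde q=\hat q(r_R)+H_{RS}(p_S-\mathbf 1)$. Then
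$$q_{R_i}=\tilde q_{R_i}+O_2(\sigma_{-i}/\sqrt m),\qquad\|\tilde q_{R_i}\|_2\le C(\sqrt m+\sigma_{-i}).$$
The set $S_i$ has probability $O(\sigma_i/m)$, and $\sigma_1\sigma_2\le N\sigma$. It follows that
$$v_i=\langle\pi(r_R)\tilde q\rangle_i+O(N\sigma/m).$$
Also, since $h\le m^{-3/2}$ and $\sigma\le Cm$,
$$\|\zeta_R\|_2\le3\|\Delta\theta_R\|_2^2\le Ch^2(m+\sigma^2)\le Ch\sigma/\sqrt m .$$

Substitute these estimates in (6). Replacing $\alpha_i$ by $1$ costs $O_2(h\sigma/\sqrt m)$. Replacing $\Lambda(r_R)$ by $\Lambda(\rho)$ in the term containing $H_{RS}$ costs $O_2(hN\sigma/\sqrt m)$. Thus
$$\Delta r_R=h\Phi(r_R)-h\Lambda(\rho)H_{RS}(p_S-\mathbf 1)+O_2(hN\sigma/\sqrt m).$$
By (7), $\Phi(\rho+u+e)=\Phi(\rho)+D\Phi(\rho)u+O_2(\|e\|_2+LN^2/\sqrt m)$. Therefore
$$\|e^{t+1}\|_2\le(1+Ch)\|e^t\|_2+Ch(LN^2+N\sigma^t)/\sqrt m .$$
Summing gives $\|e\|_2\le CN^2/\sqrt m=Cm^{-0.44}$, which closes the induction.

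Expanding $\pi$ in the same way and using Lemma A.2(c) gives (8). The last claim follows from the formulas for $\alpha_i$ and $v_i$, together with (7). ∎

### A.4 Proof of Lemma 3.5

Let $I_a^t=h\sum_{s<t}p_a^s$. Up to time $\min(t_0,T)$ all $p_a\le2L^4$, so $\sigma\le N$ and Lemma A.3 applies. Since $k_i>0$, a strong action has $q_a-v_i\ge0.98L$. By (6), $I_a\le C\theta_a/L\le C\log L/L$.

Hence $q_a-v_i=g_a+O(1)$ for every action, and
$$r_a^t=1-h\kappa_itg_a+O(1/L).\tag{10}$$
With (P2), this gives $hLt_0=1+o(1)$, so $t_0<T$. It also gives the stated formula for $r^{t_0}$.

It remains to exclude near-ties. For $a\in S_i$ and a real sequence $\gamma^t$, consider the scalar recursion $\chi^0=1$,
$$\Delta\chi^t=-\frac{h\kappa_i}{\hat z_i^t}\Big[\gamma^t+\xi_a^t-\hat v_i^t+h\sum_{s<t}k_i(t,s)\Big(\frac1{\hat z_i^s\max(\chi^s,L^{-4})}-1\Big)\Big].\tag{11}$$
Since $k_i>0$, induction shows that raising every $\gamma^t$ by at least $\nu\ge0$ lowers $\chi^t$ by at least $c\nu ht$. By Lemma A.3, $r_a$ solves (11) up to time $t_0$ for a sequence with $|\gamma^t-g_a|\le\beta:=m^{-0.3}$.

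Let $T_a(\gamma)$ be the first $t\le T$ at which the solution with constant input $\gamma$ is at most $L^{-4}$, or $\infty$ if there is none. It is nonincreasing in $\gamma$. By comparison, $t_0\le T_b(g_b-\beta)$ for every $b\in S$.

Suppose that $r_a^{t_0}\le2L^{-3}$. Then $a\in S$ and $r_a^{t_0-1}\le4L^{-3}$. Taking $\nu=C/L^2$ with $C$ large gives $T_a(g_a-\beta+\nu)<t_0$. So the event
$$E_a(\nu)=\Big\{T_a(g_a-\beta+\nu)<\min_{b\in S\setminus\{a\}}T_b(g_b-\beta)\Big\}$$
occurs. The events $E_a(0)$ are disjoint. Thus, if two actions have $r^{t_0}\le2L^{-3}$, then $E_a(\nu)\setminus E_a(0)$ occurs for some $a$.

Condition on $S$, $g_R$ and $H$. These determine the functions $T_a$, and also whether Lemma A.2 holds. The scores $g_a$, $a\in S$, are now independent Gaussians conditioned to exceed $0.99L$. Given the other scores, $E_a(0)$ and $E_a(\nu)$ are, up to null sets, $\{g_a>\Gamma\}$ and $\{g_a>\Gamma-\nu\}$ for some $\Gamma\in[-\infty,\infty]$.

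Their difference meets $[0.99L,2L]$ only if $0.99L\le\Gamma\le2L+\nu$. In that case the Gaussian measure of $[\Gamma-\nu,\Gamma]$ is at most $CL\nu$ times that of $[\Gamma,\infty)$. Therefore
$$\sum_{a\in S}\mathbb P\big(E_a(\nu)\setminus E_a(0),\ g_a\le2L\big)\le CL\nu\sum_{a\in S}\mathbb P(E_a(0))\le C/L .$$
By (P2), no score exceeds $2L$. ∎

### A.5 Proof of Lemma 3.6

Let $t_1$ be the first time at which $I_*\ge N$. We follow the dynamic from $t_0$, as long as $t\le\min(t_1,t_0+L^{-4}/h)$ and every $a\ne a^*$ has $r_a\ge L^{-3}$.

During this period $t\le T$, $\sigma_2\le N$ and $\sigma_1\le N+p_*$, so Lemma A.3 applies. In particular $\bar Z\asymp m$ and $\|\bar x\|_2,\|x_2\|_2\le C/\sqrt m$. Also $I_a=o(1)$ for $a\ne a^*$. By (8) and (9),
$$0.98L+cI_*\le q_*\le C(L+I_*),\qquad q_a=g_a+O(1),\qquad q_b=O(L+L\sigma_1/\sqrt m),\tag{12}$$
for $a\in A_1\setminus\{a^*\}$ and $b\in A_2$. By Cauchy–Schwarz, the mean $\bar q$ of $q$ under $\bar x$ is $O(1)$. So $q_*-v_1=(1-x_*)(q_*-\bar q)>0$, and $w_*$ increases.

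While $w_*\le m$, we have $z_1\le C$ and $1-x_*\ge c$. So $r_*$ falls by at least $chL$ per step. This lasts at most $CL^{-5}/h$ steps, during which $I_*\le C\theta_*/L\le CL$. Afterwards $p_*\ge cm$, and $t_1$ arrives within $CN/(hm)$ further steps.

By (12), each other $r_a$ moves in total by at most
$$C\big(L^{-4}+N^2/m+LN/\sqrt m\big)=O(L^{-4}).$$
It started above $2L^{-3}$, so the period does end at $t_1$. With Lemmas A.2(a) and A.3, this proves (a).

At time $t_1$ we have $w_*\ge m$, and so $x_*\ge c$. By Lemma 3.4(a), $\Delta w_*\le2w_*(1-x_*)\le2\bar Z$, so $w_*\le m^4$. Moreover
$$Q_*-\bar V=\frac{q_*-\bar q}{\sqrt{m_2}}\ge\frac{cN}{\sqrt m},\qquad|\bar V|\le\|U_1\|\,\|\bar x\|_2\|x_2\|_2\le\frac C{\sqrt m}.$$
Since $V_1=\bar V+x_*(Q_*-\bar V)$, this proves (b).

The vector $m_1\bar x$ equals $(1+O(N/m))\pi(r_R)$ on $R_1$, and has mass $O(N)$ on $S_1$. By (8), $H_{bA_1}(m_1\bar x-\mathbf 1)=O(1)$ for all $b\in A_2$. By (5), the entries of $\Pi U_2^\top\bar x$ are therefore $O(L/\sqrt m)$. By (P1), so is the mean of $U_2^\top\bar x$. This proves (c). ∎

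### A.6 Proof of Lemma 3.8

All times in this proof lie in $[t_1,t]$.

**Step 1: player 1 barely moves.** By (L1) and (P2), $\sum_{a\in A_1\setminus\{a^*\}}w_a^2\le Cm$. By (L2) and (2), all $r_a\le C$. Hence $\bar Z\asymp m$, $x_*\ge c$ and $\|U_1^\top\bar x\|_2\le C$.

We have $\Delta w_*\le2\bar Z$. Since $w_*$ is nondecreasing, we also have $(s-t_1)\eta_1/(Cw_*^s)\le\tau_1^s\le1$. Thus
$$\theta_*^s=\log s+O(\log m),\qquad\text{and}\qquad 1-x_*^s\le Cm/w_*^s\le Cm^2/s\quad\text{for }s\ge m^3.\tag{13}$$

Next, $\sum_{a\in A_1\setminus\{a^*\}}|\Delta w_a|\le CLm\,\Delta\tau_1$, which gives
$$\|\Delta x_1\|_1\le CLm\,\Delta\tau_1/w_*+Cm\,|\Delta r_*|.$$
So the total variation of $x_1$ after time $s$ is at most $Cm/w_*^s$. By Lemma 3.4(c), for $s\le s'$,
$$V_2^{s'}-V_2^s\ge\sum_{s\le j<s'}\frac{\|\Delta\theta^j_{A_2}\|_2^2}{2\eta_2}-\frac{CLm}{w_*^s}.\tag{14}$$
In particular $\sum_j\|\Delta\theta^j_{A_2}\|_2^2\le C$.

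**Step 2: summing (2).** For $a\ne a^*$, the errors $\zeta_a$ sum to $O(m^{-1/2})$. Steps with $r_a\le m^{-1/2}$ occur only for $a\in A_2$, and are covered by the last bound. At the other steps $|\Delta\theta_a|\le Cm^{-1/2}$ and $r_a|\Delta\theta_a|\le2B\Delta\tau_i$.

For $b\in A_2$ we have $Q_b=y_b+O(L(1-x_*))$. The product $(1-x_*)\Delta\tau_2$ is at most $C\Delta\tau_1$ before time $m^4$, and at most $Cm^{-2}\Delta\tau_2$ afterwards. Put $\mu^t=\sum_{t_1\le s<t}x_2^s\,\Delta\tau_1^s$. Then
$$r_b=r_b^{t_1}+\ell_2-1-\tau_2y_b+O(Lm^{-0.49})\qquad(b\in A_2),\tag{15}$$
$$r_a=r_a^{t_1}+\ell_1-1-(U_1\mu)_a+O(m^{-1/2})\qquad(a\in A_1\setminus\{a^*\}).\tag{16}$$
Equation (15) and Lemma 3.6(a) give (4).

**Step 3: the level.** Every $r_b$ is positive, so (4) and (P3) give $\ell_2\ge|\omega|-o(1)$. By (L2), $\ell_2\le C$. Hence $r_b\in[\kappa/3,C]$ when $|X_b|\le1/2$, and $r_b=\ell_2+o(1)$ for all but $o(m)$ actions. At most $m^{0.8}$ actions have $|X_b|>1/2$. Since the logits sum to zero,
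$$\sum_{b:\ r_b\le m^{-10}}\theta_b=m_2\log\ell_2+o(m).\tag{17}$$
The sum has at most $m^{0.8}$ terms, all positive, so $\ell_2\ge1-o(1)$. If it is empty, then $\ell_2=1+o(1)$. If not, (4) gives $\ell_2\le|\omega|+o(1)$. This proves the first equality in (a).

**Step 4: the time.** By Step 3, $\ell_2$ is nondecreasing up to $o(1)$. So (17) gives $\log Z_2^s\le m_2\log\ell_2^t+o(m)$ for all $s\le t$. As $\tau_2\le1$, we get $\log t\le m_2\log\ell_2^t+o(m)$.

For the converse, we show that the sum in (17) rarely has two terms. After time $m^8$, (13) and (14) show that $|Q_b-y_b|\le m^{-5}$, and that $V_2$ never falls more than $m^{-5}$ below an earlier value. Fix $b$, and consider only these times.

- Until the last time at which $V_2\le y_b-m^{-4}/2$, each step lowers $r_b$ by at least $cm^{-4}\Delta\tau_2$.
- From the first time at which $V_2\ge y_b+m^{-4}/2$, each step raises $r_b$ by at least $cm^{-4}\Delta\tau_2$, and at most doubles it.

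So the steps with $r_b\le m^{-10}$ and $|V_2-y_b|\ge m^{-4}/2$ contribute $O(m^{-6})$ to $\tau_2$. The $y_b$ are $m^{-4}$-separated. Hence the steps after $m^8$ at which (17) has two or more terms contribute $O(m^{-5})$.

Now fix $\varepsilon>0$ and suppose $\ell_2^t\ge1+3\varepsilon$. The steps $s<t$ with $|\omega^s|\ge|\omega^t|-\varepsilon$ contribute at least $\varepsilon/(2L)$ to $\tau_2$. At each of them (17) gives $\log Z_2^s\ge cm^{0.2}$, so those before $m^8$ contribute negligibly.

Thus at least $\varepsilon/(3L)$ comes from steps at which (17) has a single term. At these steps $\log Z_2^s\ge m_2\log(\ell_2^t-\varepsilon)-o(m)$. Each contributes $\eta_2/Z_2^s$, so $\log t\ge m_2\log(\ell_2^t-\varepsilon)-o(m)$. Since $\varepsilon$ is arbitrary, (a) follows.

**Step 5: the payoff.** For $b\in F^t$, (4) gives $\omega\cdot X_b\ge\max(1,|\omega|)-o(1)$. Since $|X_b|\le1+o(1)$, we get $|\omega|=\ell_2+o(1)$ and $X_b=\omega/|\omega|+o(1)$. With (a), this proves (b).

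By Step 3, $\sum_{b\in A_2\setminus F^t}w_b^2\le Cm$. Since $Z_2\ge m_2$, Cauchy–Schwarz gives
$$(U_jx_2)_a=\sum_{b\in F^t}x_bU_j(a,b)+O(1)\qquad(a\in A_1).\tag{18}$$
For $t\ge m^3$, it follows from (13), (b) and (P4) that
$$V_2=x_2(F^t)\,\varphi(t)L+o(L),\qquad V_1=\lambda V_2+o(L).$$

Let $t\ge m^4$. Since $\tau_2\le1$, some $s\in[t/2,t]$ has $Z_2^s\ge m^2$, and so $x_2^s(F^s)=1-o(1)$. Also $\varphi(s)=\varphi(t)+o(1)$. By (14), $V_2^t\ge V_2^s-o(1)=(\varphi(t)+o(1))L$. The last display gives the matching upper bound, which proves (c). ∎

### A.7 Proof of Lemma 3.9

Player 1 is locked up to $t_1$ by Lemma 3.6. Suppose that this holds up to a time $t$ before the stated horizon. One step changes each clock by at most $1/m$, and each $r_a$, $a\in A_1\setminus\{a^*\}$, by a factor $1+O(L^3/m)$. So it suffices to show that (L1) and (L2) hold at time $t$ with a constant factor to spare, and that
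$$\Delta\theta_*=\bar Z\,(V_1-\bar V)\,\Delta\tau_1\tag{19}$$
is nonnegative.

By Lemma 3.8(a), $L\tau_2\le t^{1/m_2}+o(1)$. This is bounded independently of $M$, which settles the condition on $\tau_2$.

For $t\le m^4$, (16) shows that each $r_a$ in (L1) has moved by $O(Lm^{-0.49})$, so (L1) holds with room to spare. At these times it is enough to prove
$$V_1-\bar V\ge cm^{-0.48}.\tag{20}$$
Indeed, (19) and (13) then give $\tau_1\le Cm^{-0.52}\log m$.

**The case $\kappa<1$, $t\le m^4$.** Put $y_b'=U_1(a^*,b)$ and $\varphi_0=\frac\lambda2\sqrt{1-\kappa^2}$. By (15), Lemma 3.6(a) and Step 3 above, the vector $(w_bw_b^{t_1}-1/\ell_2)_{b\in A_2\setminus F^t}$ has norm $O(\sqrt m/L)$. Also $\ell_2=1+o(1)$ and $|F^t|\le m^{o(1)}$. Using $w_b-w_b^{t_1}=(r_b^{t_1}-r_b)w_bw_b^{t_1}$, (15) and (P1), we get
$$\frac1{m_2}\sum_{b\notin F^t}y_b'(w_b-w_b^{t_1})=(\lambda+o(1))\tau_2+O\big(|\ell_2-1|/L\big)+O(Lm^{-0.49}).$$

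The middle term is $o(\tau_2)$. If $L\tau_2\ge\frac12\sqrt{1-\kappa^2}$, this follows from $\ell_2=1+o(1)$. Otherwise $F$ has been empty so far, by Lemma 3.8(b). Then (18) gives $V_2=O(1)$ so far, and $|\ell_2-1|\le C\tau_2$. Hence the left side is at least $-CLm^{-0.49}$.

By Lemma 3.6(b), $\sum_by_b'w_b^{t_1}\ge cm^{0.52}$. Removing the terms in $F^t$ changes this sum by at most $m^{o(1)}$. On $F^t$ we have $y_b'\ge\varphi_0L$. Writing $w(F)$ for the total weight of $F^t$, we obtain
$$Z_2Q_*\ge cm^{0.52}+\varphi_0L\,w(F).$$
On the other hand,
$$Z_2|\bar V|\le C\|w_{A_2}\|_2\le C\sqrt m+Cw(F),\qquad Z_2\le Cm+w(F).$$
So $Q_*-\bar V\ge cm^{-0.48}$. Since $V_1-\bar V=x_*(Q_*-\bar V)$, this proves (20).

**The case $\kappa<1$, $t\ge m^4$.** Now $V_1\ge\varphi_0L$ by Lemma 3.8(c), while $|\bar V|\le C$. So (19) is positive, and $\ell_1\ge1+\varphi_0L\tau_1-o(1)$.

By (16), the vector $(r_a-\ell_1)_{a\in A_1\setminus\{a^*\}}$ has norm $O(\sqrt m/L)$. With (L1) and (P2), this gives
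$$\theta_*=\sum_{a\in A_1\setminus\{a^*\}}\log r_a=m_1\log\ell_1+o(m).$$
By (13), $\ell_1=t^{1/m_1}+o(1)$. This bounds $L\tau_1$ independently of $M$, and settles (L2).

Fix $b\in\mathcal F$. Whenever $b\in F^s$, Lemma 3.8(b) gives $\kappa s^{-1/m_2}=g_b/L+o(1)$. So $\ell_1$ changes by $o(1)$ between the first and last such times $s\ge m^4$. Since $V_1\ge\varphi_0L$, these times contribute $o(1/L)$ to $\tau_1$.

For $a\in A_1\setminus\{a^*\}$ and any fixed $\varepsilon>0$, (18) and (P4) now give
$$(U_1\mu)_a\le\varepsilon L\tau_1+(2/\varepsilon^2)\,B\cdot o(1/L)+O(\tau_1)+Bm^{-0.49}.$$
Hence $(U_1\mu)_a\le o(1)$, and (16) gives $r_a\ge1-g_a/L-o(1)$.

Take $\varepsilon_0=\varphi_0^2/16$. The last bound settles (L1) for the actions with $g_a\le(1-\varepsilon_0)L$. For the others, (18) and (P4) give $Q_a\le\varphi_0L/2+O(1)<V_1$. So their $r_a$ has been increasing since time $m^4$, and (L1) holds with room to spare.

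**The case $\kappa=\lambda=1$.** We add $\tau_1\le L^{-8}$ to the induction hypothesis. By (16), each $r_a$ in (L1) has moved by $O(L\tau_1+m^{-1/2})$, which settles (L1). The corresponding weights have moved by $O(m(L\tau_1+m^{-1/2}))$ in total. With Lemma 3.6(c), this gives
$$|\bar V|\le C(L^2\tau_1+L/\sqrt m).$$
The common payoff $V$ is nondecreasing by Lemma 3.4(c), so $V\ge m^{-0.48}$. This proves (20) for $t\le m^4$.

While $\tau_2\le2L^{-5}$, (2) gives $r_b^{t_1}/2\le r_b\le3$ for all $b\in A_2$, and so $Z_2\le Cm$. Hence $\tau_2$ reaches $L^{-5}$ after $n\le CmL^{-5}/\eta_2$ steps, well before time $m^4$. By (15) and $\|\Pi y\|_2\ge c\sqrt m$, the vector $r_{A_2}$ has then moved by at least $c\sqrt mL^{-5}$ in Euclidean norm. Since all $r_b\le3$, so has $\theta_{A_2}$. Lemma 3.4(c) and Cauchy–Schwarz give, from then on,
$$V\ge\frac{cmL^{-10}}{\eta_2n}\ge cL^{-5}.$$

For $t\ge m^4$ we have $|\bar V|\le CL^{-6}$. So (19) gives $\Delta\theta_*\ge cmL^{-5}\Delta\tau_1>0$. By (13), for $\log t\le m/\log^7m$,
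$$\tau_1\le m^{-0.49}+CL^5(\log t)/m\le CL^{-9}.$$
This closes the induction. ∎

### A.8 Proof of Theorems 3.1 and 3.3 and Corollary 3.2

By Lemma 3.9, Lemma 3.8(c) holds throughout the stated ranges of $t$, and it gives the payoffs. In Theorem 3.3 we have $\varphi(t)=o(1)$. Part 2 of Theorem 3.1 follows from (13).

By (13) and (P3), the best-response payoff of player 2 is $\max_by_b+o(1)=(1+o(1))L$. By (18) and (P4), that of player 1 is at most $(1+o(1))L$. This determines the Nash gap when $\lambda=1$.

Let $\lambda<1$ and $t\ge m^8$. Suppose that two actions of player 2 have probability at least $m^{-2}$. One of them has $|Q_b-V_2|\ge m^{-4}/3$, and so $\|\Delta\theta_{A_2}\|_2\ge m^{-7}/3$. By (14), this happens at most $Cm^{14}$ times.

At all other times, one action of player 2 has probability $1-O(1/m)$. By (P1), the best-response payoff of player 1 is then $(1+o(1))L$. So the Nash gap is $(1-\lambda\varphi(t)+o(1))L$.

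Finally, $1-\varphi(t)$ is a continuous, strictly decreasing function of $t^{1/m_2}$. It equals $\varepsilon$ when $t^{1/m_2}=\kappa/\sqrt{2\varepsilon-\varepsilon^2}$. Corollary 3.2 follows from Theorem 3.1 with $K$ large enough. ∎
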